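# Exact asymptotics of the global GMRES method for trace class perturbations of normal operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limiting behaviour of the global GMRES residuals $R_k$ for invertible Hilbert space operators $A=N+K$. Here $K$ is of trace class and $N$ is normal, with spectrum in a closed region bounded by an analytic Jordan curve. Nothing is assumed about the eigenvectors of $A$ or the right-hand sides. If the origin is outside the region and $\rho$ is the convergence factor of the region, then $\rho^{-k}\|R_k\|_F$ converges, and a formula of Szegő type gives its limit, which may be zero. If the curve carries the spectrum of $N$ and surrounds the origin, the method converges exactly when a logarithmic integral diverges. One random combination of the initial residuals then decides convergence. For every nonsummable decay rate of the singular values of $K$, both the finiteness of the limit and this last property can fail.

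*MSC:* 65F10; 47A55; 42C05

*Keywords:* Convergence; Global GMRES; Multiple linear systems; Nonnormal operators; Szegő asymptotics

## 1. Introduction

Let

$$AX=B \tag{1}$$

be a linear system with $s$ right-hand sides and initial residual $R_0=B-AX_0$. The global GMRES method of Jbilou, Messaoudi and Sadok [9] applies one polynomial to all the columns of $R_0$, and its residuals satisfy

$$\|R_k\|_F=\min\{\|p(A)R_0\|_F:\ \deg p\le k,\ p(0)=1\}. \tag{2}$$

For a normal matrix, Bellalij, Jbilou and Sadok [2] expressed (2) exactly through the eigenvalues and a weight, obtained by adding the squared eigencomponents of the columns of $R_0$. For diagonalizable matrices they gave upper bounds involving the eigenvector matrix. This leaves the question of what replaces the weight, and the exact expression, when $A$ is not normal. Some restriction is needed, since eigenvalues alone are compatible with any convergence curve [8].

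We answer the question asymptotically in $k$, and therefore work with operators. For a banded operator and a finitely supported $R_0$, the residuals coincide with those of the $n\times n$ section during a number of steps proportional to $n$.

Two kinds of earlier results are close to ours. For normal operators, (2) is an extremal problem for a measure. Its precise asymptotics are due to Szegő [19] and Widom [21]. Finitely many masses outside the curve were added by Kaliaguine [10], and a Blaschke sequence of masses outside a circle by Nazarov, Volberg and Yuditskii [15]. For nonnormal operators, Nevanlinna [16] showed that compact perturbations preserve the optimal $k$th root convergence factor. Blechta [3] bounded the residual through the one-step reduction factor of the unperturbed operator and the singular values of the perturbation. These nonnormal results are root asymptotics or upper bounds, and they do not depend on the right-hand side.

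In the present paper $A=N+K$ is invertible, $K$ is of trace class, and $N$ is normal with spectrum on or inside an analytic Jordan curve $\Gamma$. A larger class is allowed in Definition 1. We show that the appropriate weight is the exterior nontangential limit

$$w(\zeta)=\lim_{z\to\zeta}\frac{\operatorname{dist}(z,\Gamma)}{\pi}\,\|(z-A)^{-1}R_0\|_F^2,\qquad\zeta\in\Gamma. \tag{3}$$

When the origin is outside $\Gamma$, we prove that

$$\lim_{k\to\infty}\frac{\|R_k\|_F^2}{\rho^{2k}}=\frac{1-\rho^2}{|\theta(0)|^2}\exp\int_\Gamma\log\frac{2\pi w}{|\Phi'|}\,d\mu_0. \tag{4}$$

Here $\Phi$ is the exterior conformal map, $\rho=1/|\Phi(0)|$, $\mu_0$ is harmonic measure at the origin, and $\theta$ is the inner denominator of $(z-A)^{-1}R_0$. The operator $A$ need not be diagonalizable and may have infinitely many eigenvalues outside $\Gamma$. To our knowledge, (4) is new even for $s=1$.

When $\Gamma$ carries the spectrum of $N$ and surrounds the origin, the method converges if and only if $\int\log w=-\infty$. Both results lead to a comparison with classical GMRES that does not depend on $s$.

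Section 2 introduces the function spaces and the operators. Section 3 constructs $w$ and $\theta$. Section 4 contains the convergence theorems and shows that the trace class hypothesis is sharp.

Our notation is the following. All Hilbert spaces are complex and separable, $A$ acts on $\mathcal H$, and $R_0\in\mathcal H^s$. The Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_F$, the singular values of $K$ are $\sigma_j(K)$, and $\mathrm{Sp}(A)$ is the spectrum of $A$. The unit circle $\mathbb T$ carries normalized arc length. The letter $c$ denotes positive constants.

## 2. Definitions and properties

### 2.1. Function spaces

Let $\Omega$ be the interior of an analytic Jordan curve $\Gamma$ and let $\Omega_e$ be its exterior, including $\infty$. Let $\psi$ map the unit disc conformally onto $\Omega$. It is univalent in a disc $|t|<r_0$ with $r_0>1$, and we put $\varphi=\psi^{-1}$. Let $\Phi$ map $\Omega_e$ conformally onto $|t|>1$, with $\Phi(\infty)=\infty$. It extends univalently across $\Gamma$.

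The function $(z-\lambda)^{-1}-\varphi'(z)(\varphi(z)-\varphi(\lambda))^{-1}$ is holomorphic in both variables. Hence, if $T$ has its spectrum in $|t|<r_0$, then

$$(z-\psi(T))^{-1}=\varphi'(z)(\varphi(z)-T)^{-1}+Q(z), \tag{5}$$

where $Q$ is holomorphic near $\overline\Omega$.

Let $\mu_a$ be the harmonic measure of $\Omega_e$ at $a$. It is comparable with arc length, and $d\mu_\infty=|\Phi'||dz|/2\pi$. We write $H^p$ and $\mathcal N^+$ for the Hardy and Smirnov classes of $\Omega_e$, and $H^2(\mathcal E)$ for the Hardy space with values in a Hilbert space $\mathcal E$. The norm of $H^2$ is that of $L^2(\mu_\infty)$. The following facts are standard [6,20].

* Membership in $H^2$ can be tested on the curves $\psi(r\mathbb T)$, $r\downarrow1$. A function in $\mathcal N^+$ with boundary values in $L^p$ belongs to $H^p$.
* If $\log v\in L^1(\Gamma)$, there is an outer function $f$ with $|f|=v$ on $\Gamma$, and $\log|f(a)|=\int\log v\,d\mu_a$.
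* A function $F$ of bounded type, that is, a quotient of $H^\infty$ functions, is determined by its boundary values. It has an inner *denominator* $\vartheta$ such that, for $g\in\mathcal N^+$, we have $gF\in\mathcal N^+$ if and only if $g/\vartheta\in\mathcal N^+$. Inner functions that have a common multiple have a least common multiple.
* The reproducing kernel $\kappa_a$ of $H^2$ is bounded and outer, and $\kappa_a(a)=\|\kappa_a\|^2=(1-|\Phi(a)|^{-2})^{-1}$.

### 2.2. The class of operators

**Definition 1.** We write $A\in\mathcal T(\Omega)$ if $A=N+K$, where $K$ is of trace class and $\|p(N)\|\le\max_{\overline\Omega}|p|$ for every polynomial $p$.

**Remarks.** (1) Every normal $N$ with spectrum in $\overline\Omega$ is allowed.

(2) If $\Omega$ is the disc $|z-a|<r$, every $N$ with $\|N-a\|\le r$ is allowed, by von Neumann's inequality.

(3) Let $T$ be a banded Toeplitz operator whose symbol has values in $\overline\Omega$. Then $T\oplus T^T$ is a finite rank perturbation of a normal Laurent operator. When $0\notin\overline\Omega$, our results therefore apply to an invertible $T+K$, by using $(T+K)\oplus T^T$ with initial residual $(R_0,0)$.

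(4) The part of $\mathrm{Sp}(A)$ in $\Omega_e$ consists of isolated eigenvalues of finite algebraic multiplicity.

Our first step is to replace $N$ by a damped operator. Comparison with an auxiliary dissipative operator or contraction is an idea from nonselfadjoint scattering theory; see Naboko [14] and Makarov and Vasyunin [13].

**Lemma 1.** *Let $A\in\mathcal T(\Omega)$ and $b\in\mathcal H$. There are a contraction $C$ on $\mathcal H$, Hilbert–Schmidt operators $\alpha:\mathcal H\to\mathcal E$ and $\beta:\mathcal E\to\mathcal H$, and a vector $e\in\mathcal E$ such that $A=\psi(C)+\beta\alpha$, $b=\beta e$, and*

$$\sum_{n\ge0}\|\alpha C^nx\|^2\le c\|x\|^2,\qquad\sum_{n\ge0}\|\beta^*C^{*n}x\|^2\le c\|x\|^2\qquad(x\in\mathcal H). \tag{6}$$

**Proof.** Definition 1 gives $\mathrm{Sp}(N)\subset\overline\Omega$. By polynomial approximation, $C_0=\varphi(N)$ is a contraction, and $N=\psi(C_0)$. Write $K=K_1K_2$ with Hilbert–Schmidt factors, and set

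$$G=\eta(K_1K_1^*+K_2^*K_2+bb^*),\qquad C=(I-G)C_0(I-G),$$

where $\eta>0$ is so small that $G\le I/2$. Then $\|Cx\|^2\le\|x\|^2-\|G^{1/2}x\|^2$, so that $\sum_n\|G^{1/2}C^nx\|^2\le\|x\|^2$. The same holds for $C^*$.

Call a Hilbert–Schmidt operator an *output* if it satisfies the estimate required of $\alpha$ in (6), and an *input* if it satisfies the one required of $\beta$. Thus $K_2$, $G^{1/2}$ and $G^{1/2}C$ are outputs, while $K_1$, $b$, $G^{1/2}$ and $CG^{1/2}$ are inputs. By stacking the factors, any finite sum of products (input)(bounded)(output) becomes one product (input)(output).

With $G'=G^{1/2}(I-G)^{-1}G^{1/2}$ we have $C_0-C=G'C+CG'+G'CG'$. Hence $C_0-C=\beta_0\alpha_0$ for an input $\beta_0$ and an output $\alpha_0$. On a circle $|t|=r\in(1,r_0)$,

$$(t-C_0)^{-1}-(t-C)^{-1}=(t-C)^{-1}\beta_0\,[I+\alpha_0(t-C_0)^{-1}\beta_0]\,\alpha_0(t-C)^{-1}.$$

The map $x\mapsto\alpha_0(\,\cdot-C)^{-1}x$, with values in $L^2$ of this circle, is an output because the resolvent is bounded there and commutes with $C$. The left factor similarly defines an input. Multiplying by $\psi(t)/2\pi i$ and integrating shows that $N-\psi(C)$ is a product (input)(bounded)(output). It remains to add the terms $K_1K_2$ and $b\cdot0$. □

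## 3. The global GMRES method and the resolvent

By (2), global GMRES is classical GMRES for $I_s\otimes A$ and $b=\mathrm{vec}(R_0)$. This replacement preserves our hypotheses and the weight (3). Until Section 4.3 the proofs are therefore written for a single vector $b$.

We use the notation of Lemma 1 and put

$$M=\psi(C),\qquad u_x(z)=\alpha(z-A)^{-1}x.$$

The resolvent identity gives

$$(z-A)^{-1}b=(z-M)^{-1}\beta\,(e+u_b(z)). \tag{7}$$

**Lemma 2.** (a) *If $f\in H^2(\mathcal E)$ and $y\in\mathcal H$, then $\langle(z-M)^{-1}\beta f(z),y\rangle\in H^1$.*

(b) *There is a nonzero $\delta\in H^\infty$ with $|\delta|\le1$, vanishing on $\mathrm{Sp}(A)\cap\Omega_e$, such that $\delta u_x\in H^2(\mathcal E)$ and $\|\delta u_x\|\le c\|x\|$ for all $x\in\mathcal H$.*

**Proof.** By (5), (6) and Parseval's identity, $\alpha(z-M)^{-1}x$ belongs to $H^2(\mathcal E)$ and has norm at most $c\|x\|$. Likewise $\langle(z-M)^{-1}\beta\,\cdot\,,y\rangle\in H^2(\mathcal E^*)$, which proves (a).

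Since $\beta$ is Hilbert–Schmidt, $Z(z)=\alpha(z-M)^{-1}\beta$ is an $H^2$ function with Hilbert–Schmidt values. Thus $\|Z\|_F^2\le\operatorname{Re}h$ for some holomorphic $h$ on $\Omega_e$. Also $Z(\infty)=0$, the operator $z-A$ is invertible exactly when $I-Z(z)$ is, and

$$(I-Z)u_x=\alpha(z-M)^{-1}x.$$

Let $d=\det_2(I-Z)$ be the regularized determinant. It is holomorphic and $d(\infty)=1$. Carleman's inequalities [5, Chapter XI] state that $|d|$ and $\|d(I-Z)^{-1}\|$ are at most $\exp((1+\|Z\|_F^2)/2)$. Hence $\delta=d\exp(-(1+h)/2)$ has the required properties. □

The next lemma rests on the unitary asymptote of a contraction [20].

**Lemma 3.** *There are a contraction $J:\mathcal H\to L^2(\Gamma,|dz|;\ell^2)$ with $JM=zJ$, and a bounded function $V(\zeta):\mathcal E\to\ell^2$ with $J\beta v=Vv$, that have the following properties.*

(a) *For almost every $\zeta\in\Gamma$, if $z\to\zeta$ nontangentially in $\Omega_e$ and $v_z\to v$ in $\mathcal E$, then*

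$$\pi^{-1}\operatorname{dist}(z,\Gamma)\,\|(z-M)^{-1}\beta v_z\|^2\to\|V(\zeta)v\|^2.$$

(b) *For $f\in H^2(\mathcal E)$ and any contour surrounding $\overline\Omega$ once,*

$$\lim_{k\to\infty}\Big\|\frac1{2\pi i}\oint\Phi(z)^k(z-M)^{-1}\beta f(z)\,dz\Big\|^2=\int_\Gamma\|Vf\|^2|dz|.$$

**Proof.** The contraction $C$ is isometric for the Hilbert seminorm $\lim_n\|C^nx\|$. Completing, and extending this isometry to a unitary $U$, we obtain a map $J_0$ with $J_0C=UJ_0$ and

$$\|x\|^2=\|J_0x\|^2+\|Ox\|_{L^2(\mathbb T)}^2,\qquad(Ox)(t)=\sum_{n\ge0}t^{-n-1}(I-C^*C)^{1/2}C^nx.$$

Let $P_+$ and $P_-$ be the projections onto nonnegative and negative Fourier indices. Then $OC^nx=P_-(t^nOx)$.

Represent the absolutely continuous part of $U$ as multiplication by $t$ on a subspace of $L^2(\mathbb T;\ell^2)$, and let $J_1x$ be the corresponding component of $J_0x$. By (6), the numbers $\langle U^nJ_0\beta v,J_0\beta v\rangle$ are square summable. So $J_0\beta v$ lies in the absolutely continuous part.

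As $\beta$ is Hilbert–Schmidt, we can write $J_1\beta v=V_0v$ and $O\beta v=\Theta v$, where $\|V_0\|_F^2$ and $\|\Theta\|_F^2$ are integrable. We define

$$Jx=(|\varphi'|/2\pi)^{1/2}\,(J_1x)\circ\varphi,\qquad V=(|\varphi'|/2\pi)^{1/2}\,V_0\circ\varphi.$$

By (6) and duality, $Lh=\sum_{n\ge0}C^n\beta\hat h(n)$ defines a bounded operator on $L^2(\mathbb T;\mathcal E)$. If $h$ has an absolutely convergent Fourier series, the preceding identities give

$$\|Lh\|^2=\|V_0P_+h\|^2+\|P_-(\Theta P_+h)\|^2. \tag{8}$$

Applying (8) to $t^nh$, with $h$ a trigonometric polynomial and $n$ large, yields $\|V_0h\|\le\|L\|\|h\|$. Hence $V_0$ and $V$ are bounded.

(a) Let $|t|>1$, take $h(\tau)=v/(t-\tau)$ in (8), and let $\mathsf P$ denote the Poisson integral. Since $P_-(\Theta h)(\tau)=(\Theta(\tau)v-\Theta(t)v)/(t-\tau)$, we obtain

$$(|t|^2-1)\|(t-C)^{-1}\beta v\|^2=\mathsf P[\|V_0v\|^2](t)+\mathsf P[\|\Theta v\|^2](t)-\|\Theta(t)v\|^2.$$

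By Fatou's theorem this tends nontangentially to $\|V_0v\|^2$ almost everywhere, simultaneously for a countable dense set of $v$. It is also at most $\mathsf P[\|V_0\|_F^2+\|\Theta\|_F^2](t)\,\|v\|^2$, and this Poisson integral is nontangentially bounded almost everywhere. The convergence therefore extends to every $v$ and to every convergent family $v_z$. Now use (5) and $|\varphi(z)|^2-1\sim2|\varphi'(\zeta)|\operatorname{dist}(z,\Gamma)$.

(b) Put $\chi=\Phi\circ\psi$. By (5), the vector in (b) equals

$$L(\chi^k\,f\circ\psi)+\frac1{2\pi i}\int_\Gamma\Phi^kQ\beta f\,dz.$$

The second term tends to zero by the Riemann–Lebesgue lemma. It suffices to prove $\|L(\chi^kh)\|\to\|V_0h\|$ for $h\in L^2(\mathbb T;\mathcal E)$. Since $|\chi|=1$ on $\mathbb T$, we may assume by density that $h$ is a trigonometric polynomial.

The function $\chi$ is holomorphic near $\mathbb T$, and $|\chi|<1$ on a slightly smaller circle. Computing Fourier coefficients on that circle shows that $P_-(\chi^kh)\to0$ uniformly. By density, $P_-(\chi^kg)\to0$ in $L^2$ for every Hilbert space valued $g\in L^2$. Consequently $\|V_0P_+(\chi^kh)\|\to\|V_0h\|$ and

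$$P_-(\Theta P_+(\chi^kh))=P_-(\chi^k\Theta h)+o(1)\to0.$$

The result follows from (8). □

**Proposition 1.** *Let $A\in\mathcal T(\Omega)$. The limit (3) exists almost everywhere and $\log^+w\in L^1(\Gamma)$. The functions $\langle(z-A)^{-1}R_0^{(i)},y\rangle$, where $R_0^{(i)}$ is a column of $R_0$ and $y\in\mathcal H$, are of bounded type. Their denominators have a least common multiple $\theta$.*

**Proof.** By Lemma 2(b), $u_b$ has nontangential limits almost everywhere and $\log(1+\|u_b\|)\in L^1$. Then (7) and Lemma 3(a) give

$$w=\|V(e+u_b)\|^2. \tag{9}$$

By (7) and Lemma 2, $\delta\langle(z-A)^{-1}b,y\rangle\in H^1$. All the denominators therefore divide the inner factor of $\delta$. □

We call $\theta$ the *denominator* of $R_0$. Its zeros are the poles of $(z-A)^{-1}R_0$ in $\Omega_e$, and it may also have a singular factor. Neither $w$ nor $\theta$ depends on the splitting $A=N+K$. If $A$ is normal with spectrum on $\Gamma$, then $w$ is the density of the sum of the spectral measures of the columns, which is the analogue of the weight in [2].

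Finally, define $Yx=Jx+Vu_x$ almost everywhere on $\Gamma$. Since $u_{Ax}=zu_x-\alpha x$ and $JAx=zJx+V\alpha x$, we have

$$YAx=zYx,\qquad\|Yb\|^2=w. \tag{10}$$

By Lemma 2(b), $\delta Y$ is bounded from $\mathcal H$ into $L^2$. Hence every polynomial $p$ satisfies

$$\int_\Gamma|\delta p|^2w\,|dz|\le c\|p(A)b\|^2. \tag{11}$$

## 4. Convergence analysis of the global GMRES method

Put $\tilde w=2\pi w/|\Phi'|$, so that $w|dz|=\tilde w\,d\mu_\infty$. For $a\in\Omega_e$, let

$$E_k(a)=\min\{\|p(A)R_0\|_F:\ \deg p\le k,\ (p/\Phi^k)(a)=1\}.$$

Up to normalization, $a=0$ gives the global GMRES problem and $a=\infty$ gives the global Arnoldi problem. We use the convention $\exp(-\infty)=0$.

**Theorem 1.** *Let $A\in\mathcal T(\Omega)$, $R_0\in\mathcal H^s$ and $a\in\Omega_e\setminus\mathrm{Sp}(A)$. Then*

$$\lim_{k\to\infty}E_k(a)^2=\frac{1-|\Phi(a)|^{-2}}{|\theta(a)|^2}\exp\int_\Gamma\log\tilde w\,d\mu_a. \tag{12}$$

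**Proof.** Note that $\theta(a)\ne0$, since $a$ is not a pole of the resolvent.

*Upper bound.* For $\eta>0$, let $g$ be the product of $\theta$ and an outer function, chosen so that

$$|g|^2=\frac{|\kappa_a|^2}{\tilde w+\eta(1+\|u_b\|^2)}\quad\text{on }\Gamma.$$

Then $g\in H^\infty$. The components of $f=g(e+u_b)$ belong to $\mathcal N^+$ by the definition of $\theta$, and $f$ is bounded on $\Gamma$. Hence $f\in H^2(\mathcal E)$.

Let $p_k$ be the polynomial part of $\Phi^kg$ at infinity. The difference $\Phi^kg-p_k$ vanishes at infinity and is, up to sign, the Cauchy integral of $\Phi^kg$ over $\Gamma$. It is thus bounded in $k$ at each point of $\Omega_e$, and $(p_k/\Phi^k)(a)\to g(a)$. Integrating over a large circle and using (7), we get

$$p_k(A)b=\frac1{2\pi i}\oint\Phi^kg\,(z-A)^{-1}b\,dz=\frac1{2\pi i}\oint\Phi^k(z-M)^{-1}\beta f\,dz.$$

By Lemma 3(b) and (9), $\|p_k(A)b\|^2\to\int|g|^2\tilde w\,d\mu_\infty\le\kappa_a(a)$. Therefore

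$$\limsup_kE_k(a)^2\le\frac{\kappa_a(a)}{|g(a)|^2}=\frac1{\kappa_a(a)|\theta(a)|^2}\exp\int\log\big(\tilde w+\eta(1+\|u_b\|^2)\big)\,d\mu_a.$$

Letting $\eta\downarrow0$ gives the upper bound in (12), by monotone convergence. This completes the proof when $\int\log w=-\infty$.

*Lower bound.* Assume $\log w\in L^1$. Let $p_k$ now be a minimizer, and put $x_k=p_k(A)b$ and $g_k=p_k/\Phi^k\in H^\infty$. Pass to a subsequence along which $\|x_k\|\to E=\liminf_kE_k(a)$. This number is finite by the upper bound.

Let $\omega$ be an outer function with

$$|\omega|=|\delta|\min(1,w^{1/2})/(1+\|u_b\|)\quad\text{on }\Gamma.$$

By (11), the sequence $\omega g_k$ is bounded in $H^2$. Along a further subsequence it converges weakly to $\omega g$, where $g\in\mathcal N^+$ and $g(a)=1$. We may also assume that $\Phi^{-k}Jx_k$ converges weakly in $L^2$ to some $y_*$, with $\|y_*\|\le E$.

The functions $\Phi^{-k}\delta u_{x_k}$ are bounded in $H^2(\mathcal E)$ and vanish to order at least $k$ at infinity, so they tend weakly to zero. Since $|\omega/\delta|\le1$ on $\Gamma$,

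$$\omega\Phi^{-k}u_{x_k}\to0\quad\text{weakly in }L^2(\Gamma;\mathcal E). \tag{13}$$

We use (13) twice. First, (10) gives

$$g_kYb=\Phi^{-k}Jx_k+V\Phi^{-k}u_{x_k}.$$

Multiply by $\omega^2$ and take weak limits, which is allowed because $\omega$, $\omega Yb$ and $V$ are bounded. We obtain $gYb=y_*$, and hence

$$\int|g|^2\tilde w\,d\mu_\infty\le E^2. \tag{14}$$

Second, $p_ku_b-u_{x_k}=\alpha(z-A)^{-1}(p_k(z)-p_k(A))b$ is a polynomial of degree less than $k$. Thus

$$\omega^2g_ku_b-\omega^2\Phi^{-k}u_{x_k}\in H^2(\mathcal E).$$

Since $\omega u_b$ is bounded on $\Gamma$, these functions converge weakly in $L^2$ to $\omega^2gu_b$. The space $H^2(\mathcal E)$ is weakly closed, and functions of bounded type are determined by their boundary values. Hence $\omega^2g(e+u_b)\in H^2(\mathcal E)$. By (7) and Lemma 2(a), $g\langle(z-A)^{-1}b,y\rangle\in\mathcal N^+$ for every $y$. This means that $g/\theta\in\mathcal N^+$.

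Let $D$ be an outer function with $|D|^2=\tilde w$. By (14), $gD/\theta$ belongs to $H^2$ and has norm at most $E$. Evaluation at $a$ gives $|D(a)/\theta(a)|^2\le\kappa_a(a)E^2$, which is the lower bound in (12). □

### 4.1. The origin outside the curve

We can now state the main result.

**Theorem 2.** *Let $A\in\mathcal T(\Omega)$ be invertible, let $0\notin\overline\Omega$, and put $\rho=1/|\Phi(0)|$. Then (4) holds for every $s$ and every $R_0\in\mathcal H^s$. The limit is finite, and it is positive if and only if $\log w\in L^1(\Gamma)$.*

**Proof.** We have $\|R_k\|_F=\rho^kE_k(0)$. Apply Theorem 1 and Proposition 1. □

As an example, take the tridiagonal operator $A=a+S+qS^*$, where $S$ is the unilateral shift and $|q|<1$. Here $\Gamma$ is an ellipse, assumed to have the origin outside, and $z=a+\Phi+q/\Phi$. For $b=e_1$ we have $(z-A)^{-1}b=(\Phi^{-j})_{j\ge1}$. Hence $\theta=1$ and $\tilde w=|1-q\Phi^{-2}|^2$, so that

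$$\|R_k\|_F\sim\sqrt{1-\rho^2}\;|1-q\Phi(0)^{-2}|\;\rho^k.$$

### 4.2. The origin inside the curve

When the spectrum surrounds the origin, the min–max bounds of [2] are at least one. Convergence then depends on $R_0$.

We denote by $A_{\mathbf K}$ the restriction of $I_s\otimes A$ to the closed span of $R_0,AR_0,\dots$. It is represented by the Hessenberg matrix of the global Arnoldi process.

**Theorem 3.** *Let $A=N+K$ be invertible, with $N$ normal, $\mathrm{Sp}(N)\subset\Gamma$ and $K$ of trace class. Let $0\in\Omega$. Then*

$$\|R_k\|_F\to0\quad\Longleftrightarrow\quad\int_\Gamma\log w\,|dz|=-\infty.$$

*If $\Gamma=\mathbb T$, then $0<\det(A_{\mathbf K}^*A_{\mathbf K})<\infty$ and*

$$\lim_{k\to\infty}\|R_k\|_F^2=\frac{\exp\int_{\mathbb T}\log(2\pi w)\,d\mu_\infty}{|\theta(\infty)|^2\det(A_{\mathbf K}^*A_{\mathbf K})}. \tag{15}$$

**Proof.** Suppose first that $\Gamma=\mathbb T$. Then $A_{\mathbf K}^*A_{\mathbf K}-I$ is of trace class and $A_{\mathbf K}$ is bounded below, so the determinant is finite and positive. If the Krylov space is finite dimensional, both sides of (15) vanish. Otherwise, in terms of Gram determinants,

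$$\|R_k\|_F^2=\frac{\mathrm{Gram}(b,\dots,A^kb)}{\mathrm{Gram}(Ab,\dots,A^kb)},\qquad E_k(\infty)^2=\frac{\mathrm{Gram}(b,\dots,A^kb)}{\mathrm{Gram}(b,\dots,A^{k-1}b)}.$$

The quotient $E_k(\infty)^2/\|R_k\|_F^2$ is the determinant of the compression of $A_{\mathbf K}^*A_{\mathbf K}$ to the $k$th Krylov subspace. The compressions of $A_{\mathbf K}^*A_{\mathbf K}-I$ converge in trace norm, so this quotient tends to $\det(A_{\mathbf K}^*A_{\mathbf K})$. Theorem 1 now gives (15).

Let $\Gamma$ be general. If $\log w\in L^1$, let $\nu$ be the harmonic measure of $\Omega$ at $0$. By (11), Jensen's inequality and the subharmonicity of $\log|p|$,

$$\|p(A)b\|^2\ge c|p(0)|^2\exp\int\log(|\delta|^2w)\,d\nu.$$

Thus the method does not converge.

Conversely, let $\int\log w=-\infty$. Choose $\psi$ with $\psi(0)=0$, and a curve $\Gamma'=\psi(r\mathbb T)$, $1<r<r_0$, that avoids $\mathrm{Sp}(A)$. Let $\mathcal H'$ be the spectral subspace of $A$ for the interior of $\Gamma'$. The complementary spectral subspace is finite dimensional, so $b'=q(A)b\in\mathcal H'$ for some polynomial $q$ with $q(0)=1$.

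The operator $T=\varphi(A|_{\mathcal H'})$ is invertible. It is the restriction to $\mathcal H'$ of

$$\frac1{2\pi i}\oint_{\Gamma'}\varphi(z)(z-A)^{-1}dz,$$

which differs from the unitary $\varphi(N)$ by a trace class operator. Hence $T^*T-I$ is of trace class. By the polar decomposition, $T$ is a trace class perturbation of a unitary operator.

The difference $(z-A)^{-1}b'-q(z)(z-A)^{-1}b$ is a polynomial. By (5), the weight of $(T,b')$ at $\varphi(\zeta)$ is therefore $|q(\zeta)|^2w(\zeta)/|\varphi'(\zeta)|$, and its logarithmic integral is $-\infty$. By (15), there are polynomials $p_j$ with $p_j(0)=1$ and $p_j(T)b'\to0$. Approximating $p_j\circ\varphi$ by polynomials, using Runge's theorem, shows that $\inf_{p(0)=1}\|p(A)b\|=0$. □

### 4.3. Comparison with the classical GMRES method

Let $\xi\in\mathbb C^s$ be a standard complex Gaussian vector, so that $\mathbb E\|R_0\xi\|^2=\|R_0\|_F^2$. Let $r_k(\xi)$ be the classical GMRES residual started from $R_0\xi$.

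**Theorem 4.** (a) *Under the hypotheses of Theorem 2, suppose that $\log w\in L^1(\Gamma)$. Then $\ell(\xi)=\lim_k\|r_k(\xi)\|^2/\|R_k\|_F^2$ exists almost surely, and*

$$-\gamma\le\mathbb E\log\ell(\xi)\le0,$$

*where $\gamma=0.577\ldots$ is Euler's constant.*

(b) *Under the hypotheses of Theorem 3, if $R_k\to0$, then $r_k(\xi)\to0$ for every $\xi$. Otherwise $r_k(\xi)\not\to0$ almost surely.*

**Proof.** By polarization in (3), the weight of $R_0\xi$ is $\xi^*W\xi$, where $W(\zeta)$ is a positive semidefinite $s\times s$ matrix with trace $w(\zeta)$. Suppose that $\log w\in L^1$. For almost every $\zeta$, the quotient $\xi^*W\xi/w$ is a convex combination of squared moduli of standard complex Gaussians. Each of these has mean $1$ and mean logarithm $-\gamma$. By concavity,

$$-\gamma\le\mathbb E\log(\xi^*W\xi/w)\le0. \tag{16}$$

Since $\xi^*W\xi/w\le\|\xi\|^2$, Fubini's theorem applies and gives $\log(\xi^*W\xi)\in L^1$ almost surely. Part (b) follows from Theorem 3 and $\|r_k(\xi)\|\le\|R_k\|_F\|\xi\|$.

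For (a), we show that $R_0\xi$ almost surely has denominator $\theta$, by an argument familiar from the theory of $C_0$ contractions [20]. Write $\theta_x$ for the denominator of a vector $x$, and let $\vartheta$ be the least common multiple of $\theta_x$ and $\theta_y$. For $t\ne t'$, it is also the least common multiple of $\theta_{x+ty}$ and $\theta_{x+t'y}$. The quotients $\vartheta/\theta_{x+ty}$ are thus pairwise coprime, and every finite product of them divides $\vartheta$. Since $\vartheta(\infty)\ne0$, only countably many of them are nonconstant.

Adding the columns one at a time and using Fubini's theorem proves the claim. The required measurability of $|\theta_{R_0\xi}(\infty)|$ follows from (12). Formula (4) now gives $\log\ell(\xi)=\int\log(\xi^*W\xi/w)\,d\mu_0$ almost surely, and (16) completes the proof. □

In case (a), the global residual thus exceeds that of a random combination by an asymptotic factor whose geometric mean is at most $\exp(\gamma/2)<1.34$. This bound does not depend on $s$ or on $A$.

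### 4.4. Sharpness of the trace class hypothesis

Convergence of GMRES for every vector is known as Krylov solvability for all data [4], or as fullness of $A$ [17]. Convergence of global GMRES for every block means that $A^{-1}$ lies in the weakly closed algebra generated by $A$, a property studied by Feintuch [7]. By Theorem 4(b), the two are equivalent for the operators of Theorem 3.

We show that summability of the singular values of $K$ is exactly what this equivalence needs. The construction in (b) is inspired by the biorthogonal systems of [1,11,12,18], in which approximation at some number of vectors does not extend to more vectors.

**Theorem 5.** *Let $\varepsilon_j>0$ decrease to zero, with $\sum_j\varepsilon_j=\infty$.*

(a) *There are a disc $\Omega$ with $0\notin\overline\Omega$, an invertible $A=N+K$ with $N$ normal, $\mathrm{Sp}(N)=\Gamma$ and $\sigma_j(K)\le\varepsilon_j$, and a vector $R_0$ such that $\rho^{-k}\|R_k\|_F\to\infty$.*

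(b) *For every $s\ge1$ there is an invertible $A=N+K$, with $N$ unitary and $\sigma_j(K)\le\varepsilon_j$, which is an orthogonal direct sum of diagonalizable matrices and has the following property. Global GMRES converges for every $R_0\in\mathcal H^s$, but it stagnates at every step for some nonzero $R_0\in\mathcal H^{s+1}$.*

**Proof.** (a) On $\ell^2(\mathbb Z)$, let $Te_{j-1}=(1+\varepsilon_j)e_j$ for $j\ge1$ and $Te_{j-1}=e_j$ otherwise. Take $A=a-T$ with $a>1+\varepsilon_1$, and $R_0=e_0$. Then $\rho=1/a$ and

$$\|R_k\|_F^{-2}=\sum_{j=0}^ka^{2j}\prod_{i=1}^j(1+\varepsilon_i)^{-2}=o(a^{2k}).$$

(b) We may assume $\varepsilon_1\le1/2$. Put $d=s+1$ and $m=d^2-1$. The constants below depend only on $s$.

The $d\times d$ matrices of trace zero have a basis of $m$ rank one matrices, namely $e_ie_j^T$ for $i\ne j$ and $(e_i+e_{i+1})(e_i-e_{i+1})^T$ for $i<d$. Hence there are $d\times m$ matrices $F_1,F_2$ such that $\Lambda\mapsto F_1\Lambda F_2^T$ maps the diagonal $m\times m$ matrices bijectively onto the matrices of trace zero.

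*Construction.* Let $\Pi_1,\Pi_2,\dots$ be nested finite partitions of $\mathbb T$ into arcs, to be chosen below. To an arc $\tau$ of normalized length $|\tau|$, attach points $\lambda_\tau,\lambda_{\tau,1},\dots,\lambda_{\tau,m}$ outside the closed unit disc and within distance $|\tau|$ of the midpoint of $\tau$. All the points are taken distinct.

Let $\tau\in\Pi_n$ have the subarcs $\tau_1,\dots,\tau_l\in\Pi_{n+1}$. Put

$$E_\tau=|\tau|^{-1/2}\big[\,|\tau_1|^{1/2}I_d,\dots,|\tau_l|^{1/2}I_d\,\big],\qquad X_\tau=\begin{pmatrix}I_d&nF_1&n^2E_\tau\\0&I_m&-nF_2^TE_\tau\\0&0&I_{dl}\end{pmatrix},$$

so that $E_\tau E_\tau^T=I_d$. Define the block of *level* $n$

$$A_\tau=X_\tau\operatorname{diag}(\lambda_\tau I_d,\ \lambda_{\tau,1},\dots,\lambda_{\tau,m},\ \lambda_{\tau_1}I_d,\dots,\lambda_{\tau_l}I_d)X_\tau^{-1},$$

and let $A=\bigoplus_\tau A_\tau$. For a function $f$, write $a=f(\lambda_\tau)$, $\Lambda=\operatorname{diag}(f(\lambda_{\tau,j}))$ and $\Lambda'=\operatorname{diag}(f(\lambda_{\tau_i})I_d)$. Multiplication gives

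$$f(A_\tau)=\begin{pmatrix}aI_d&nF_1(\Lambda-a)&n^2[E_\tau(\Lambda'-a)+F_1(\Lambda-a)F_2^TE_\tau]\\0&\Lambda&n(\Lambda F_2^TE_\tau-F_2^TE_\tau\Lambda')\\0&0&\Lambda'\end{pmatrix}. \tag{17}$$

Let $N$ be the diagonal unitary obtained from the diagonal of $A$ by replacing each point with the midpoint of its arc, and let $K=A-N$. By (17), the off-diagonal part of $A_\tau$ has norm at most $cn^2|\tau|$. Each arc accounts for at most $h=2d+m$ diagonal entries.

Number the arcs level by level. If we delete from $K$ the rows belonging to the first $i-1$ arcs, the remainder has norm at most $c\sup n^2|\tau|$, where the supremum is over the other arcs. Therefore $\sigma_j(K)\le\varepsilon_j$ for all $j$, provided that the $i$th arc satisfies

$$cn^2|\tau|\le\varepsilon_{hi}.$$

Since $\sum_i\varepsilon_{hi}=\infty$, the circle, and then each arc in turn, can be cut into finitely many arcs that obey this condition. We fix such partitions. Their mesh tends to zero, and $A$ is invertible because $\|K\|\le1/2$.

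*Convergence for $s$ columns.* Outside the closed unit disc, $\mathrm{Sp}(A)$ consists of the chosen points, which accumulate only on $\mathbb T$. Suppose that $f$ equals $1$ near the closed disc and is locally constant near the remaining points. By Runge's theorem, $f(A)$ is then a norm limit of operators $p(A)$ with $p(0)=1$.

Let $R_0\in\mathcal H^s$, and let $Z_\tau$ consist of its last $dl$ rows in the block $\tau$. Since $E_\tau Z_\tau$ is $d\times s$ and $s<d$, there is a unit vector $v$ with $v^*E_\tau Z_\tau=0$. Choose a diagonal $\Lambda_\tau$, of norm at most $c$, such that

$$I_d+F_1\Lambda_\tau F_2^T=d\,vv^*.$$

Define $f_n$ as follows. It vanishes at all points attached to arcs of level less than $n$. For $\tau\in\Pi_n$, it vanishes at $\lambda_\tau$ and takes the values $\Lambda_\tau$ at the points $\lambda_{\tau,j}$. It equals $1$ elsewhere.

Then $f_n(A)$ is zero on the levels before $n$ and is the identity on the levels after $n$. On level $n$, the corner of (17) annihilates $Z_\tau$, and the other entries have norm at most $cn$. The average $f=j^{-1}\sum_{n=j+1}^{2j}f_n$ therefore satisfies

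$$\|f(A)R_0\|_F\le c\|R_0^{>j}\|_F,$$

where $R_0^{>j}$ is the part of $R_0$ on the levels after $j$. The right-hand side tends to zero, so global GMRES converges.

*Failure for $s+1$ columns.* Let $R_0$ have the rows $n^{-1}|\tau|^{1/2}[\,0,\ 0,\ E_\tau]^T$ in the block $\tau\in\Pi_n$. Then $\|R_0\|_F^2=d\sum n^{-2}<\infty$. For a polynomial $p$, put

$$S_n=\sum_{\tau\in\Pi_n}|\tau|\,p(\lambda_\tau),$$

and let $\nu_n$ be the Frobenius norm of the part of $p(A)R_0$ on level $n$. By (17), the first $d$ rows of $p(A)R_0$ in the block $\tau$ form a matrix with trace

$$dn|\tau|^{-1/2}\Big(\sum_i|\tau_i|\,p(\lambda_{\tau_i})-|\tau|\,p(\lambda_\tau)\Big).$$

The Cauchy–Schwarz inequality gives $|S_{n+1}-S_n|\le\nu_n/n$. The last rows of the blocks of level one give $|S_2|\le\nu_1$. Since $S_n\to p(0)$ by the mean value property,

$$|p(0)|\le\sum_{n\ge1}\frac{\nu_n}n\le\frac\pi{\sqrt6}\,\|p(A)R_0\|_F.$$

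Hence $R_\infty=\lim_kR_k$ is nonzero. It is orthogonal to the closed span of $AR_0,A^2R_0,\dots$, and this span contains $A^jR_\infty$ for every $j\ge1$. Global GMRES started from $R_\infty$ therefore stagnates at every step. □

## 5. Conclusion

For trace class perturbations of normal operators with spectrum on or inside an analytic Jordan curve, the boundary weight (3) takes over the role of the spectral weights of a normal matrix. When the origin is outside the curve, this weight and the denominator $\theta$ give the exact limit of $\rho^{-k}\|R_k\|_F$, with no eigenvector condition number. When the curve carries the spectrum of $N$ and surrounds the origin, the weight alone decides convergence. Theorem 5 shows that no slower decay of the singular values of $K$ preserves Theorem 2 or Theorem 4(b). Our proofs do not cover curves with corners, or the case in which the region degenerates to an interval.
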